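\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\DD}{\mathfrak{D}}
\newcommand{\Msq}{\mathfrak{M}^{\mathrm{sq}}_n}
\newcommand{\Mabs}{\mathfrak{M}^{\mathrm{abs}}_n}
\newcommand{\Roff}{\mathcal{R}^{\mathrm{off}}_n}
\DeclareMathOperator{\softmax}{softmax}
\DeclareMathOperator{\Ent}{Ent}

\title{Minimax-Optimal Generalization Bounds for Softmax Transformers}
\author{Claude}
\date{Autonomous unpublished manuscript}

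\begin{document}
\maketitle

\begin{abstract}
This paper determines the minimax excess risk of multi-layer softmax Transformers up to constant factors. For $n$ samples, depth $L$, width $d$, sequence length $T$, and weight matrices of rank at most $r$ and spectral norm at most $B$, the distribution-free rate under the squared loss is
\[
\min\Bigl\{1,\ \frac{Ldr}{n}\bigl(L\log\min\{B,Td\}+\log n\bigr)\Bigr\},
\]
provided that $nB^L$ exceeds a fixed power of $Ld$ and $L\log B$ is at most polynomial in $Td$. Neither condition can be dropped. We first bound covering numbers by approximating the network with a rational function of its parameters, and convert these bounds into risk bounds through the offset Rademacher complexity. We then prove matching lower bounds for all estimators, and also obtain the optimal rate for Lipschitz losses. Finally, we treat unbounded inputs and weights. Heavy-tailed inputs do not slow the rate in $n$. With unrestricted weights, a softmax Transformer of fixed size has VC dimension $\omega(\log T)$, so the tight bound known for hard attention fails for softmax.
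\end{abstract}

\section{Introduction}

Transformers \citep{vaswani2017} are the standard architecture for learning from sequences. A basic statistical question about them is how many examples they need, and how this number depends on the depth, the width, the context length and the weights.

We study the question through the \emph{excess risk} of an estimator $\widehat f_n$ over a class $\F$ of Transformers,
\begin{equation}\label{eq:excess}
\mathcal{E}(\widehat f_n;\ell):=R(\widehat f_n)-\inf_{f\in\F}R(f),\qquad R(f):=\E\,\ell(Y,f(X)).
\end{equation}
\citet{li2026} proposed to control this quantity by the offset Rademacher complexity of \citet{liang2015}, with the aim of obtaining optimal, architecture-dependent rates under norm and rank constraints. That method reduces the problem to a covering number. It does not tell us the true size of the covering number, or whether another estimator could do better.

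The available capacity bounds point in different directions. Norm-based bounds can be made independent of $T$ \citep{trauger2024}. For hard attention with $P$ unrestricted parameters, the VC dimension is essentially $PL\log(TP)$ \citep{yang2026}. For softmax attention with unrestricted parameters, the known upper bound for a fixed architecture is $\mathcal{O}(T^4)$ \citep{dooley2026}.

In this work we identify the rate. Let $P=Ldr$, which is the number of free parameters up to a constant factor. The statistical dimension of the class is
\begin{equation}\label{eq:dim}
\DD:=PL\log\min\{B,Td\}.
\end{equation}
Informally, each layer can read $\log\min\{B,Td\}$ further bits from every parameter. Amplifying these bits requires large weights, and separating them requires many tokens or hidden units. The scarcer resource sets the capacity. Our contributions are the following.
\begin{itemize}
\item We prove a covering bound for softmax Transformers that is linear in $PL$, logarithmic in $T$, and only doubly logarithmic in $B$ (Theorem~\ref{thm:cover}). It is of the same order as the hard-attention bound, even for exponentially large weights.
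\item We prove matching lower bounds under norm and rank constraints. The minimax excess risk is of order $(\DD+P\log n)/n$ for the squared loss and $\sqrt{\DD/n}$ for the absolute loss, with no logarithmic gap in any parameter (Theorem~\ref{thm:main}).
\item We extend the upper bound to unnormalized networks with heavy-tailed inputs (Theorem~\ref{thm:heavy}). We also show that some bound on the weights is necessary: without one, the VC dimension is $\Omega(PL\log T\,(\log\log T)^{1/4})$ (Theorem~\ref{thm:unbounded}).
\end{itemize}

\section{Related Work}

Norm- and rank-dependent upper bounds for Transformers were developed by \citet{edelman2022}, \citet{trauger2024}, \citet{truong2024}, \citet{li2026} and \citet{sakai2026}. Discretizing the parameters gives entropy bounds that are logarithmic in the weights; see, for example, \citet{ching2026} and \citet{seo2026}. The $\log B$ branch of our upper bound is this standard argument. \citet{cao2026} give upper and lower bounds for next-token prediction in terms of context probabilities. Closest to our work, \citet{yang2026} bound the VC dimension of causal hard-attention Transformers between $\Omega(PL\log(TP/L))$ and $\mathcal{O}(PL\log(TP))$. They set softmax aside and impose no norm constraint. \citet{dooley2026} handle softmax by the method of \citet{karpinski1997}. Their $\Omega(T)$ lower bound varies the positional encoding, and so uses a number of parameters that grows with $T$. We know of no earlier bounds for softmax Transformers that match in depth, width, rank, norm, length and sample size.

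Our proofs build on several earlier ideas. The rational approximation of \citet{newman1964} has been applied to threshold circuits \citep{paturi1994}, ReLU networks \citep{telgarsky2017} and sigmoid networks \citep{lrww2026}. We apply it to the parameters of a Transformer and then count sign patterns as in \citet{warren1968} and \citet{goldberg1995}. Our lower bound uses bit extraction \citep{bartlett1998,bartlett2019} and iterated sawtooth maps \citep{telgarsky2016}. That a context can supply $\log T$ bits per layer was shown for hard attention by \citet{yang2026}; we achieve this with plain averaging and bounded weights. For ReLU networks with bounded weights, tight covering numbers are due to \citet{ou2024}. Theorem~\ref{thm:unbounded}, and no other result here, relies on a polynomial identity of \citet{frijio2026}.

\section{Preliminaries}

This section fixes the model and the statistical setting. The letters $c,C$ denote positive universal constants that may change between occurrences. Logarithms are natural, $\|\cdot\|$ is the Euclidean or spectral norm, and $\|X\|_{2,\infty}$ is the largest norm of a row of $X$.

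\subsection{Self-Attention and Transformers}

An input is any matrix $X\in\R^{T\times d}$, whose rows are the tokens. Let $\sigma(x)=\max\{x,0\}$ act entrywise and let $\softmax$ act on rows. As in \citet{li2026}, we normalize by projecting each row onto the unit ball, $\Pi(x)=x/\max\{1,\|x\|\}$.

\paragraph{Multi-Head Attention.} A block consists of an attention sublayer followed by a feed-forward sublayer:
\begin{align*}
X&\mapsto\Pi\Bigl(X+\sum_{h=1}^H\softmax\bigl(XW_{h,QK}X^\top\bigr)XW_{h,v}\Bigr),\\
X&\mapsto\Pi\bigl(X+\sigma(XW_1)W_2\bigr).
\end{align*}
All weight matrices are $d\times d$.

\paragraph{Multi-Layer Architecture.} The network applies $L$ blocks, each with its own weights, to $\Pi(X)$. Its output $f(X)$ is the inner product of a readout vector $w$ with the first (\texttt{[CLS]}) row of the result.

\begin{assumption}[Norms and Ranks]\label{as:class}
We have $B\ge2$, $d\ge r\ge16$, $1\le H\le r$ and $\|w\|\le1$. In every block,
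\[
\|W_1\|,\ \|W_2\|,\ \|W_{h,QK}\|\le B,\qquad\sum_{h=1}^H\|W_{h,v}\|\le B.
\]
The matrices $W_1,W_2$ have rank at most $r$, and $W_{h,QK},W_{h,v}$ have rank at most $r/H$.
\end{assumption}

We write $\F$ for the resulting class and $P=Ldr$. The case $r=d$ is the usual one, with heads of dimension $d/H$. Every $f\in\F$ satisfies $|f|\le1$.

\subsection{Excess Risk and Complexity Measures}

We observe $n$ i.i.d.\ pairs $(X_i,Y_i)$ from a distribution $\mathcal{P}$ on $\R^{T\times d}\times[-1,1]$. The \emph{minimax excess risk} is
\[
\inf_{\widehat f_n}\ \sup_{\mathcal{P}}\ \E\,\mathcal{E}(\widehat f_n;\ell),
\]
where the estimator need not take values in $\F$. We denote it by $\Msq$ for $\ell(y,t)=(y-t)^2$ and by $\Mabs$ for $\ell(y,t)=|y-t|$. The uniform entropy of $\F$ is $\Ent(\varepsilon):=\sup_Q\log\mathcal{N}(\varepsilon,\F,L_2(Q))$, where $\mathcal{N}$ is the covering number and $Q$ ranges over all input distributions.

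\begin{definition}[Offset Rademacher Complexity]
For a class $\mathcal{H}$, a number $\gamma>0$ and independent uniform signs $\tau_i$, let
\[
\Roff(\mathcal{H},\gamma):=\E\sup_{h\in\mathcal{H}}\frac1n\sum_{i=1}^n\bigl(\tau_ih(X_i)-\gamma h(X_i)^2\bigr).
\]
\end{definition}

Since $\F$ need not be convex, for the squared loss we use the \emph{star estimator} of \citet{audibert2007}. It computes an empirical risk minimizer $\widehat g\in\F$, and then minimizes the empirical risk over $\{\lambda\widehat g+(1-\lambda)f:f\in\F,\ \lambda\in[0,1]\}$.

\section{Excess Risk of Transformers}\label{sec:upper}

In this section we prove upper bounds, with no condition on the input distribution. They are stated in terms of
\[
\DD^+:=PL\log\min\{B,\ TdL\log B\}.
\]

\subsection{Covering Numbers}

\begin{theorem}[Covering Bound]\label{thm:cover}
Suppose Assumption~\ref{as:class} holds. For all $0<\varepsilon\le1$,
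\[
\Ent(\varepsilon)\le C\bigl(\DD^++P\log(1/\varepsilon)\bigr).
\]
\end{theorem}

An error made in the first layer can be amplified by $B^{\mathcal{O}(L)}$, which is why discretization pays $L\log B$ per parameter. We instead replace each sublayer by a rational map that is accurate enough to survive this amplification. Its degree is only polynomial in $Td$ and in the logarithm of the required accuracy. Degrees multiply across layers, and the entropy depends on the logarithm of the final degree.

\subsection{Excess Risk Upper Bounds}

\begin{theorem}[Upper Bounds]\label{thm:upper}
Suppose Assumption~\ref{as:class} holds. For the squared loss, the star estimator satisfies
\[
\E\,\mathcal{E}(\widehat f_n;\ell)\le C\,\frac{\DD^++P\log n}{n}.
\]
For a bounded loss that is $\kappa$-Lipschitz in the prediction, the empirical risk minimizer satisfies $\E\,\mathcal{E}(\widehat f_n;\ell)\le C\kappa\sqrt{\DD^+/n}$.
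\end{theorem}

\begin{remark}
The model may be misspecified. If the risk is compared with a larger target class, as in \citet{li2026}, the approximation error is added to these bounds with coefficient one.
\end{remark}

\section{Parameter-Dependent Minimax Rates}\label{sec:lower}

We now show that no estimator improves on Section~\ref{sec:upper} over a wide range of parameters.

\subsection{Excess Risk Lower Bounds}

\begin{theorem}[Lower Bounds]\label{thm:lower}
There is a universal constant $C_0$ with the following property. Suppose Assumption~\ref{as:class} holds and $L\ge10$, and let $\DD$ be as in \eqref{eq:dim}.
\begin{enumerate}
\item If $nB^L\ge(Ld)^{C_0}$, then $\Msq\ge c\min\{1,(\DD+P\log n)/n\}$.
\item If $B^L\ge(Ld)^{C_0}$, then $\Mabs\ge c\min\{1,\sqrt{\DD/n}\}$.
\end{enumerate}
Both bounds hold even when the Bayes predictor is known to lie in $\F$.
\end{theorem}

The construction stores $\Omega(P)$ real numbers in the early layers and retrieves the one addressed by the input. In the middle layers, each token applies a different piece of a sawtooth map to this number, and attention averages the pieces. Two blocks thus produce up to $\Omega(Td)$ teeth, at the price of shrinking the signal. The last layers use the norm budget to amplify the signal until it is visible in $n$ samples.

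\subsection{The Optimal Rate}

\begin{assumption}[At Most Exponential Gain]\label{as:gain}
For some fixed $A\ge1$, we have $L\log B\le(Td)^A$.
\end{assumption}

Under this assumption $\DD^+\le(A+1)\DD$. The excess risk in Theorem~\ref{thm:upper} is also at most a constant, so Theorems~\ref{thm:upper} and~\ref{thm:lower} give our main result.

\begin{theorem}[Minimax Rate]\label{thm:main}
Suppose Assumptions~\ref{as:class} and~\ref{as:gain} hold, $L\ge10$, and $nB^L\ge(Ld)^{C_0}$. Then, with constants that depend only on $A$,
\begin{equation}\label{eq:law}
\Msq\asymp\min\Bigl\{1,\ \frac{Ldr}{n}\bigl(L\log\min\{B,Td\}+\log n\bigr)\Bigr\}.
\end{equation}
If $B^L\ge(Ld)^{C_0}$, then \eqref{eq:law} holds for every $n$, and
\[
\Mabs\asymp\min\Bigl\{1,\ \sqrt{\frac{L^2dr\log\min\{B,Td\}}{n}}\Bigr\}.
\]
\end{theorem}

\begin{remark}
Several consequences can be read off \eqref{eq:law}. The cost of a longer context is logarithmic until $Td$ reaches $B$, and then stops growing. The cost of larger weights stops growing at the same point, as long as Assumption~\ref{as:gain} holds. Depth enters quadratically. A rank constraint replaces $d^2$ by $dr$ but does not remove the width. The number of heads plays no role. Finally, the factor $\log n$ is necessary, so a distribution-free rate of exactly $\mathcal{O}(1/n)$ is impossible.
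\end{remark}

Some lower bound on $nB^L$ is needed, because a very wide network with little gain cannot make use of all its parameters.

\begin{proposition}\label{prop:wide}
Suppose Assumption~\ref{as:class} holds with $T=H=1$. Then $\Msq$ and $\Mabs$ are at most $C'/\sqrt n$, where $C'$ depends on $L,r,B$ but not on $d$.
\end{proposition}

Taking $n=d\to\infty$ shows that \eqref{eq:law} fails in this regime.

\section{Excess Risk Bounds under Unbounded Assumptions}\label{sec:unbounded}

So far the activations were kept bounded by normalization and the weights by assumption. We now remove each restriction in turn.

\subsection{Heavy-Tailed Inputs without Normalization}

Let $\F^\circ$ be the class obtained from $\F$ by deleting every $\Pi$, including the one applied to the input, and clipping the output to $[-1,1]$. The responses remain bounded.

\begin{assumption}[Heavy-Tailed Inputs]\label{as:tail}
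For some $M_0\ge1$ and $0<\beta\le1$, we have $\mathbb{P}(\|X\|_{2,\infty}>x)\le(M_0/x)^\beta$ for all $x>0$.
\end{assumption}

A tail bound with a larger exponent implies the one with $\beta=1$. The inputs need not have a finite mean.

\begin{theorem}[Heavy-Tailed Bound]\label{thm:heavy}
Suppose Assumptions~\ref{as:class} and~\ref{as:tail} hold. For the squared loss, the star estimator over $\F^\circ$ has expected excess risk over $\F^\circ$ at most
\[
\frac{CP}{n}\Bigl(L\log\frac{TdL\log(BM_0)}{\beta}+\log n\Bigr).
\]
\end{theorem}

\begin{remark}
The networks in the proof of Theorem~\ref{thm:lower} never leave the unit ball, so that theorem also applies to $\F^\circ$. For fixed $M_0$ and $\beta$, Theorem~\ref{thm:heavy} is therefore optimal under the hypotheses of Theorem~\ref{thm:main} whenever $B\ge Td$.
\end{remark}

\subsection{Unbounded Weights}

The term $\log\log B$ in $\DD^+$ might look like an artifact of the proof. The next result shows that the dependence on $B$ cannot be removed.

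\begin{theorem}[Superlogarithmic Capacity]\label{thm:unbounded}
Let $L,r,T\ge C$, $d\ge r$ and $H\le r/2$. There are an integer
\[
D\asymp PL\log T\,(\log\log T)^{1/4},
\]
a set of $D$ inputs, and a finite $B$ such that both $\F$ and $\F^\circ$ realize every pattern in $\{0,\frac12\}^D$ on these inputs. For this $B$, we have $\Msq\ge c\min\{1,D/n\}$ and $\Mabs\ge c\min\{1,\sqrt{D/n}\}$.
\end{theorem}

\begin{remark}
Fix $L,d,r$, take $n=D$, and let $T\to\infty$. The right side of \eqref{eq:law} tends to zero while $\Msq\ge c$. Hence Assumption~\ref{as:gain} cannot be dropped. Likewise, the bound $\mathcal{O}(PL\log(TP))$ on the VC dimension, proved for hard attention by \citet{yang2026}, is false for softmax.
\end{remark}

\section{Conclusion}

We determined the minimax excess risk of softmax Transformers with norm and rank constraints, up to constants and jointly in depth, width, rank, norm, sequence length and sample size. The rate is governed by $PL\log\min\{B,Td\}$, and we showed that the formula fails if either of its two range conditions is removed.

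Two directions remain open. First, we do not know the rate outside this range. For a fixed architecture with unrestricted weights, the VC dimension lies between $\log T\,(\log\log T)^{1/4}$ and $T^4$. At the other end, we have not optimized the exponent $C_0$. Second, our lower bounds use unmasked attention, ReLU units and normalization by projection. It would be useful to match them for causal models with LayerNorm and a finite vocabulary.

\section*{Impact Statement}

This is a theoretical study of sample complexity. Its lower bounds concern worst-case distributions and should not be read as predictions for a particular data set.

\appendix

\section{Proofs in Section~\ref{sec:upper}}

\subsection{Parametrization and Stability}

A $d\times d$ matrix $W$ of rank at most $k$ factors as $W=US$, where $U\in\R^{d\times k}$, $\|U\|\le1$ and $\|S\|=\|W\|$. Let $\theta\in\R^p$ list $w$ and these factors for all weight matrices, so that $p\le8Ldr+d\le9P$. Define $\|\theta\|_*$ as the largest of the following numbers: $\|w\|$; $\|U\|$ for every matrix; $\|S\|/B$ for every matrix other than a value matrix; and $\sum_h\|S_{h,v}\|/B$ for every block. This is a norm on $\R^p$. If $\Theta$ is its unit ball, then $\F=\{f_\theta:\theta\in\Theta\}$. Since $\Theta$ is compact, the risk minimizers used below exist.

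\begin{lemma}\label{lem:lip}
Let $R\ge2$ and $\theta,\theta'\in\Theta$. On $\{\|X\|_{2,\infty}\le R\}$, every sublayer, with or without $\Pi$, is $5B^2R^2$-Lipschitz for $\|\cdot\|_{2,\infty}$. For the normalized network, $\sup_X|f_\theta(X)-f_{\theta'}(X)|\le B^{21L}\|\theta-\theta'\|_*$.
\end{lemma}

\begin{proof}
The map $\Pi$ is $1$-Lipschitz, and $\|\softmax(s)-\softmax(s')\|_1\le2\|s-s'\|_\infty$. If the rows move by at most $\epsilon$, the logits move by at most $2BR\epsilon$. The attention sublayer therefore moves by at most $\epsilon+B(\epsilon+4BR^2\epsilon)$, and the feed-forward sublayer by at most $(1+B^2)\epsilon$. Both are at most $5B^2R^2\epsilon$.

Now let $\epsilon=\|\theta-\theta'\|_*$. Each matrix changes by at most $2B\epsilon$, and the changes of the value matrices of one block sum to at most $2B\epsilon$. On a fixed input with rows in the unit ball, a sublayer thus changes by at most $2B\epsilon+4B^2\epsilon\le5B^2\epsilon$. Propagating these changes through the $2L$ sublayers with $R=2$, and adding the change in $w$, gives at most $(20B^2)^{2L+1}\epsilon\le B^{21L}\epsilon$.
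\end{proof}

\subsection{Rational Approximation}

Call a vector-valued map \emph{rational of degree at most $\Delta$} on a set if its coordinates have the form $g_i/q$, where $g_i$ and $q$ are polynomials of degree at most $\Delta$ and the common denominator $q$ has no zero on the set. By clearing denominators, degree bounds add when two maps are concatenated and multiply when two maps are composed.

\begin{lemma}[\citealp{newman1964}]\label{lem:newman}
For every integer $m\ge5$ there is a ratio of two even polynomials of degree at most $m+1$, whose denominator has no real zero, that is within $3e^{-\sqrt m}$ of $|x|$ on $[-1,1]$.
\end{lemma}

\begin{lemma}\label{lem:sublayer}
Let $R\ge2$ and $0<\eta<1$. View a sublayer, with or without $\Pi$, as a function of $(X,\theta)$ on $\{\|X\|_{2,\infty}\le R\}\times\Theta$. It is within $\eta$, in $\|\cdot\|_{2,\infty}$, of a rational map of degree at most $(Td\log(BR/\eta))^C$.
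\end{lemma}

\begin{proof}
Put $R'=(BR)^4$, $\eta_0=\eta/(5T^2dB^2R)$, $M=\log(1/\eta_0)$ and $\lambda=\log(R'/\eta_0)$. Let $[x]_M=\sigma(x+M)-\sigma(x-M)-M$ be the truncation of $x$ to $[-M,M]$.

\emph{Scalar functions.} We claim that each of
\[
\sigma(x),\qquad\psi(x):=\max\{1,x\}^{-1/2},\qquad\exp([x]_M)
\]
is within $\eta_0$ on $[-R',R']$ of a rational function of degree at most $C\lambda^3$.

For $\sigma(x)=(x+|x|)/2$, rescale Lemma~\ref{lem:newman}; degree $C\lambda^2$ suffices. Since the polynomials in that lemma are even, it also gives an approximation of $\sqrt y$ on $[0,2R']$ within $\eta_0/4$, of degree $C\lambda^2$. Compose this with an $\eta_0/4$-approximation of $1+\sigma(x-1)$. The result is within $\eta_0/2$ of $1/\psi(x)\ge1$, so its reciprocal is within $\eta_0$ of $\psi(x)$.

For the third function, approximate $[x]_M$ within $\eta_0^2/6$, in degree $C\lambda^2$. This changes its exponential by at most $e^{M+1}\eta_0^2/6\le\eta_0/2$. Then replace $\exp$ by a Taylor polynomial of degree $C\lambda$ that is accurate to $\eta_0/2$ on $[-M-1,M+1]$. Call the resulting rational function $E$.

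\emph{Softmax.} Let $s_1,\dots,s_T$ be a row of logits. Their differences are at most $2BR^2\le R'$. Fix $j$ and put
\[
S=\sum_ke^{s_k-s_j},\qquad S'=\sum_ke^{[s_k-s_j]_M},\qquad S''=\sum_kE(s_k-s_j).
\]
The $j$-th attention weight is $1/S$, and $S,S'\ge1$. If some $s_k-s_j$ exceeds $M$, then $1/S$ and $1/S'$ both lie in $[0,\eta_0]$. Otherwise $|S-S'|\le T\eta_0$. In both cases $|1/S-1/S'|\le T\eta_0$. Also $|S'-S''|\le T\eta_0\le1/2$. Hence $S''\ge1/2$ and $|1/S-1/S''|\le3T\eta_0$.

\emph{The sublayer.} Using $1/S''$ for the attention weights changes a row of the attention output by at most $3T^2BR\eta_0$. Replacing $\sigma$ changes a row of the feed-forward output by at most $B\sqrt d\,\eta_0$. In either case the approximate row $z$, before normalization, has norm at most $(1+B^2)R+1\le2B^2R\le\sqrt{R'}$. Since $\Pi(z)=z\,\psi(\|z\|^2)$, replacing $\psi$ adds an error of at most $2B^2R\eta_0$. The total error is at most $\eta$.

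The approximation is a composition of a bounded number of stages. Each stage is a polynomial map of bounded degree, or appends to its input at most $HT^3+Td$ scalar rational functions of degree at most $C\lambda^3$. Since $H\le d$ and $\lambda\le C\log(TdBR/\eta)$, the degree bound follows.
\end{proof}

The next two lemmas apply to both $\F$ and $\F^\circ$. For $R\ge2$, call an input \emph{$R$-bounded} if, for all $\theta\in\Theta$, every row entering or leaving a sublayer has norm at most $R-1$. For $\F$, all inputs are $2$-bounded.

\begin{lemma}\label{lem:network}
Let $X$ be $R$-bounded and $0<\delta<1$. As a function of $\theta\in\Theta$, the output at $X$, before any clipping, is within $\delta$ of a rational function $g_X/q_X$ of degree at most $\Delta$, where
\[
\log\Delta\le C\bigl(L\log(TdL\log(BR))+\log(1/\delta)\bigr).
\]
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:sublayer} with $\eta=\delta(5B^2R^2)^{-2L}$ and compose the approximations, carrying $\theta$ along. By Lemma~\ref{lem:lip} and induction, the error after $j\le2L$ sublayers is at most $\eta\sum_{i<j}(5B^2R^2)^i\le\delta$. In particular the approximate rows have norm at most $R$, so both lemmas apply at the next step. The degree of the composition satisfies
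\[
\log\Delta\le CL\log\bigl(Td\,(L\log(BR)+\log(1/\delta))\bigr).
\]
Finally, $L\log(y+x)\le L\log y+x$ whenever $y\ge L$ and $x\ge0$. Use this with $y=L\log(BR)$ and $x=\log(1/\delta)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cover}}

We use Warren's theorem in the form of \citet[Corollary 2.1]{goldberg1995}: if $k\ge p$, then $k$ polynomials of degree at most $\Delta$ in $p$ real variables take at most $(8e\Delta k/p)^p$ sign vectors in $\{-1,0,1\}^k$. The sampling step below is due to \citet{dudley1978}.

\begin{lemma}\label{lem:entropy}
Let $Q$ be supported on $R$-bounded inputs and let $0<\varepsilon\le1$. The logarithm of the $\varepsilon$-covering number of the class in $L_2(Q)$ is at most
\[
CP\bigl(L\log(TdL\log(BR))+\log(1/\varepsilon)\bigr).
\]
\end{lemma}

\begin{proof}
A maximal $\varepsilon$-separated set is a cover. So let $f_{\theta_1},\dots,f_{\theta_N}$, with $N\ge2$, have pairwise distances greater than $\varepsilon$. These functions take values in $[-1,1]$, so each pair differs by more than $\varepsilon/2$ with $Q$-probability at least $\varepsilon^2/8$. Draw $m=\lceil16\varepsilon^{-2}\log N\rceil$ inputs from $Q$. By a union bound, with probability at least $1/2$ every pair differs by more than $\varepsilon/2$ at one of them. Fix such inputs.

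Apply Lemma~\ref{lem:network} with $\delta=\varepsilon/8$. If two outputs at $X$ differ by more than $\varepsilon/2$, some multiple $s\in[-1,1]$ of $\varepsilon/4$ lies between them, at distance more than $\varepsilon/8$ from both. This remains true of the outputs before clipping. Hence the polynomial $(g_X-sq_X)q_X$ has opposite signs at the two parameter vectors. There are at most $9m/\varepsilon$ such polynomials, each of degree at most $2\Delta$, and they give $\theta_1,\dots,\theta_N$ distinct sign vectors. After repeating polynomials if there are fewer than $p$, Warren's theorem gives
\[
N\le(C\Delta\varepsilon^{-3}\log N)^p.
\]
Since $p\log\log N\le\frac12\log N+p\log(2p)$, we obtain $\log N\le2p\log(Cp\Delta\varepsilon^{-3})$. It remains to use $p\le9P$ and $\log p\le CL\log d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cover}]
The unit ball $\Theta$ has an $\epsilon$-net of size at most $(3/\epsilon)^p$ for $\|\cdot\|_*$. Taking $\epsilon=\varepsilon B^{-21L}$ and using Lemma~\ref{lem:lip} gives $\Ent(\varepsilon)\le CP(L\log B+\log(1/\varepsilon))$. Lemma~\ref{lem:entropy} with $R=2$ gives the same bound with $TdL\log B$ in place of $B$. Take the smaller of the two.
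\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

\begin{proof}
Let $f^\star$ minimize the squared risk over $\F$, and put
\[
\mathcal{H}=\{f-f^\star+\lambda(g-g'):f,g,g'\in\F,\ \lambda\in[0,1]\}.
\]
By \citet[Theorem 3]{liang2015}, when the responses and the class are bounded by one, the star estimator satisfies $\E\,\mathcal{E}(\widehat f_n;\ell)\le C\,\Roff(\mathcal{H},\gamma)$ for a universal $\gamma>0$.

Condition on the inputs, let $Q_n$ be their empirical distribution, and let $N=\mathcal{N}(1/n,\F,L_2(Q_n))$. Then $\mathcal{H}$ has a $5/n$-cover in $L_2(Q_n)$ of size at most $(n+1)N^3$. All functions involved are bounded by $4$, so passing to the cover changes the offset process by at most $C/n$. For a fixed $h$,
\[
\E_\tau\exp\Bigl(2\gamma\sum_i\bigl(\tau_ih(X_i)-\gamma h(X_i)^2\bigr)\Bigr)\le1.
\]
By Jensen's inequality, the conditional offset complexity is therefore at most
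\begin{equation}\label{eq:offset}
\frac{\log((n+1)N^3)}{2\gamma n}+\frac Cn.
\end{equation}
Theorem~\ref{thm:cover} now gives the first claim.

For a $\kappa$-Lipschitz loss, symmetrization, contraction and Dudley's entropy integral bound the expected excess risk by $C\kappa n^{-1/2}\int_0^1\sqrt{\Ent(\varepsilon)}\,d\varepsilon$. By Theorem~\ref{thm:cover} and $P\le C\DD^+$, this is at most $C\kappa\sqrt{\DD^+/n}$.
\end{proof}

\section{Proofs in Section~\ref{sec:lower}}

We say that $\F$ contains a \emph{$(D,N,\alpha)$-table} if there are inputs $X_{i,z}$, for $1\le i\le D$ and $0\le z<N$, such that for every $\omega\in\{0,\dots,N-1\}^D$ some $f_\omega\in\F$ satisfies
\[
f_\omega(X_{i,z})=\alpha\,\mathbf 1\{z=\omega_i\}\qquad\text{for all }i,z.
\]

\subsection{The Network Construction}

\begin{lemma}\label{lem:table}
Let $L\ge10$, let $N\ge4$ be a power of two, and let $J\ge0$ be an integer with $(2N)^J\le(Td)^{L/40}$. There is an integer $D$ with $P(J+1)/80\le D\le(Ld)^2(J+1)$ such that $\F$ contains a $(D,N,\alpha)$-table whenever
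\begin{equation}\label{eq:amp}
0<\alpha\le\min\bigl\{\tfrac12,\ B^{L/10}(Ld)^{-6}(2N)^{-8J-2}\bigr\}.
\end{equation}
\end{lemma}

\begin{proof}
\emph{Sizes.} Put $L_1=\lfloor L/5\rfloor\ge\max\{2,L/10\}$, $r'=\lfloor r/4\rfloor$, $I=L_1d$ and $D=Ir'(J+1)$. The stated bounds on $D$ hold.

Let $b=J\log_2(2N)$ and $\nu_{\max}=1+\lfloor\log_2T\rfloor+\lfloor\log_2(d/4)\rfloor$. Since $Td\ge16$, we have $\nu_{\max}\ge\frac14\log_2(Td)$, so $b\le L_1\nu_{\max}$. Set
\[
\nu=\max\{1,\lceil b/L_1\rceil\}\le\nu_{\max},\qquad L'=\lceil b/\nu\rceil\le L_1,\qquad K=2^\nu.
\]
Then $b\le\nu L'\le2b$, that is,
\begin{equation}\label{eq:K}
(2N)^J\le K^{L'}\le(2N)^{2J}.
\end{equation}
We can write $K=2K_1K_2$, where $K_1\le T$ and $K_2\le d/4$ are powers of two.

\emph{Inputs.} Index the rows of the table by triples $(m,k,j)$ with $1\le m\le I$, $1\le k\le r'$ and $0\le j\le J$. Put $a=(2N)^j/K^{L'}\le1$. In the input indexed by $(m,k,j)$ and $z$, token $t$ has the \emph{static} coordinates
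\[
\tfrac18\bigl(1,\ o_t,\ z/N,\ a,\ am/I,\ am^2/I^2,\ e_k\bigr),
\]
where $e_k\in\R^{r'}$ is a standard basis vector. Each of the offsets $0,1/K_1,\dots,(K_1-1)/K_1$ is used as $o_t$ by exactly $\lfloor T/K_1\rfloor$ tokens, and the remaining tokens have $o_t=1$. Static coordinates are never modified. Each token also has \emph{dynamic} coordinates $y\in\R^{r'}$ and $u,v\in\R$, initially zero. All other coordinates are zero and unused.

Only $2r'+8\le r$ coordinates are read or written, so the feed-forward rank constraints hold. We will always have $\|y\|,|u|\le1/8$ and $|v|\le1/2$. Thus all rows stay in the unit ball and $\Pi$ acts as the identity. Weights that are not mentioned are zero. In Steps 1--4 every matrix has Frobenius norm at most $2\le B$.

Let $Z(x)$ be the distance from $x$ to the nearest even integer. Given $\omega$, define
\[
\mu_{m,k}=\sum_{j=0}^J2\omega_{m,k,j}(2N)^{-j-1}\in[0,1].
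\]
In $(2N)^j\mu_{m,k}$, the digits before the $j$-th contribute an even integer, and those after it contribute less than $1/(2N)$. Hence
\begin{equation}\label{eq:digit}
2N\,Z\bigl((2N)^j\mu_{m,k}\bigr)\in[2\omega_{m,k,j},\ 2\omega_{m,k,j}+1].
\end{equation}

\emph{Step 1: storage ($L_1$ blocks).} Number the hidden units of these blocks by $i=1,\dots,I$. Unit $i$ reads the three static coordinates that contain $a$, with weights $d^{-1}((1-i^2)/I^2,\ 2i/I,\ -1)$. Its activation is
\[
\frac{a}{8I^2d}\,\sigma\bigl(1-(m-i)^2\bigr)=\frac{a}{8I^2d}\,\mathbf 1\{m=i\}.
\]
It writes to $y$ with weights $d^{-1}(\mu_{i,1},\dots,\mu_{i,r'})$. Afterwards $y_l=s_*a\mu_{m,l}$ for all $l$, where $s_*=1/(8I^2d^2)$.

\emph{Step 2: selection (one block).} For $1\le l\le r'$, one unit computes $d^{-1}\sigma(y_l-s_*+s_*\mathbf 1\{l=k\})$ and writes to $u$ with weight $1/d$. Its three incoming weights have absolute value at most $1/d$. Only $l=k$ contributes. Hence every token has $u=s_0a\mu_{m,k}$, where $s_0=s_*/d^2\in[(Ld)^{-6},1/8]$.

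\emph{Step 3: folding ($2L'$ blocks).} Suppose every token has $v=0$ and $u=sx$, where $x\in[0,1]$ and the scale $s\le1/8$ does not depend on the input. We use two blocks to replace $x$ by $Z(Kx)$.

Let $\phi(\xi)=\sigma(\xi)-2\sigma(\xi-1)+\sigma(\xi-2)$. This function equals $Z$ on $[0,2]$ and vanishes elsewhere. In the first block, for $0\le i<K_2$ and $l=0,1,2$, one unit computes
\[
\frac sK\,\sigma\Bigl(x-o_t-\frac{2i+l}{K}\Bigr).
\]
Its three incoming weights have absolute value at most $1/K$. It writes to $v$ with weight $1/K$, $-2/K$ or $1/K$, for $l=0,1,2$ respectively. One more unit subtracts $\sigma(u)=u$ from $u$. This uses $3K_2+1\le d$ units, and both squared Frobenius norms are at most $9K_2/K^2+1<4$. Token $t$ now has $u=0$ and
\[
v=sK^{-3}\sum_{i<K_2}\phi(Kx-Ko_t-2i)\in[0,s].
\]

In the second block, one head with $W_{QK}=0$ and a rank-one value matrix adds the average of $v$ over all tokens to $u$. The feed-forward sublayer then subtracts $\sigma(v)=v$ from $v$. Tokens with $o_t=1$ contribute zero to the average. For the other tokens, the shifts $Ko_t+2i$ run through $0,2,\dots,K-2$, each exactly $\lfloor T/K_1\rfloor$ times. Therefore every token has $v=0$ and
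\[
u=s'Z(Kx),\qquad s'=sK^{-3}\,\frac{\lfloor T/K_1\rfloor}{T}\in[sK^{-4},s].
\]

Repeat this $L'$ times. We have $Z(KZ(\xi))=Z(K\xi)$, because $Z$ is even and $2$-periodic and $K$ is an integer. By \eqref{eq:K}, we end with $u=sx$, where
\[
x=Z(K^{L'}a\mu_{m,k})=Z\bigl((2N)^j\mu_{m,k}\bigr),\qquad(Ld)^{-6}(2N)^{-8J}\le s\le\tfrac18.
\]

\emph{Step 4: testing (one block).} The function $\chi(\xi)=\sigma(\xi+1)-\sigma(\xi)-\sigma(\xi-1)+\sigma(\xi-2)$ equals one on $[0,1]$ and vanishes outside $(-1,2)$. Four units compute $\frac s2\sigma(x-z/N+l/(2N))$ for $l=1,0,-1,-2$, with incoming weights of absolute value at most $1/2$. They write to $v$ with weights $1,-1,-1,1$. By \eqref{eq:digit},
\[
v=\frac{s}{4N}\,\chi(2Nx-2z)=\frac{s}{4N}\,\mathbf 1\{z=\omega_{m,k,j}\}.
\]

\emph{Step 5: amplification ($L_1$ blocks).} Let $g=(4N\alpha/s)^{1/L_1}$. By \eqref{eq:amp} and $4N\le(2N)^2$, we have $0<g\le B$. Each block adds $(g-1)\sigma(v)$ to $v$, and $|g-1|\le B$. The nonzero value of $v$ moves monotonically from $s/(4N)$ to $\alpha$, so it never exceeds $1/2$. Let $w$ read the coordinate $v$.

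We have used at most $4L_1+2\le L$ blocks, and the remaining blocks act as the identity.
\end{proof}

\subsection{From Tables to Risk}

The next lemma is a standard application of the methods of Fano and Assouad.

\begin{lemma}\label{lem:testing}
Let $0<\alpha\le1/2$ and $N\ge4$.
\begin{enumerate}
\item If $\F$ contains a $(D,N,\alpha)$-table and $\alpha^2\le DN\log N/(4n)$, then $\Msq\ge\alpha^2/(8N)$.
\item If $\F$ realizes all of $\{0,\frac12\}^D$ on some $D$ inputs, then $\Mabs\ge\frac1{32}\min\{1,\sqrt{D/n}\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For the first part, draw $\omega$ uniformly. Let $X$ be uniform on the $DN$ inputs, and let $Y\in\{-1,1\}$ have conditional mean $f_\omega(X)$. The excess risk is $\|\widehat f_n-f_\omega\|_{L_2}^2$. Let $\widehat\omega_i$ index the pattern nearest to $(\widehat f_n(X_{i,z}))_z$. Distinct patterns are at distance $\alpha\sqrt2$, so
\[
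\|\widehat f_n-f_\omega\|_{L_2}^2\ge\frac{\alpha^2}{2DN}\sum_{i=1}^D\mathbf 1\{\widehat\omega_i\ne\omega_i\}.
\]
Fix $i$ and condition on the other coordinates of $\omega$. Consider the reference distribution in which $Y$ has mean zero throughout row $i$. For each value of $\omega_i$, the Kullback--Leibler divergence of the sample from this reference is at most $n\alpha^2/(DN)\le\frac14\log N$. This also bounds the mutual information between $\omega_i$ and the sample. Fano's inequality gives $\mathbb{P}(\widehat\omega_i\ne\omega_i)\ge1-\frac14-\frac{\log2}{\log N}\ge\frac14$.

For the second part, put $\gamma=\frac14\min\{1,\sqrt{D/n}\}$ and draw $\xi\in\{-1,1\}^D$ uniformly. Let $X$ be uniform on the $D$ inputs. At input $i$, let $Y=1/2$ with probability $(1+\gamma\xi_i)/2$, and $Y=0$ otherwise. The Bayes predictor takes the value $(1+\xi_i)/4$ there and belongs to $\F$. We may assume that predictions lie in $[0,1/2]$. A prediction $t$ at input $i$ then has conditional excess risk $\gamma|t-(1+\xi_i)/4|$. Flipping $\xi_i$ changes the law of the sample by a divergence of at most $4n\gamma^2/(D(1-\gamma^2))\le4/15$, hence by at most $1/2$ in total variation. The average excess risk at each input is therefore at least $\gamma/8$.
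\end{proof}

\subsection{Proofs of Theorem~\ref{thm:lower} and Proposition~\ref{prop:wide}}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $C_0=140$ and put $G=nB^L\ge(Ld)^{140}$. Call $(N,J)$ \emph{admissible} if $N\ge4$ is a power of two, $J\ge0$ is an integer, and
\[
(2N)^J\le(Td)^{L/40},\qquad(2N)^{170(J+1)}\le G.
\]
For such a pair, take $D$ from Lemma~\ref{lem:table} and set $\alpha^2=\min\{1/4,\ DN\log N/(4n)\}$. We have $DN\log N\le(Ld)^2(2N)^{J+2}$ and
\begin{equation}\label{eq:room}
(2N)^{17J+6}\le G^{1/10}\le G^{1/5}(Ld)^{-14}\le nB^{L/5}(Ld)^{-14}.
\end{equation}
Together these give $\alpha^2\le B^{L/5}(Ld)^{-12}(2N)^{-16J-4}$, so \eqref{eq:amp} holds. Lemmas~\ref{lem:table} and~\ref{lem:testing} yield
\begin{equation}\label{eq:generic}
\Msq\ge\frac1{32}\min\Bigl\{\frac1N,\ \frac{D\log N}{n}\Bigr\}.
\end{equation}

Since $Ld\ge160$, the pair $(4,0)$ is admissible. Take $N=4$ and the largest admissible $J$. By maximality,
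\begin{equation}\label{eq:J}
J+1\ge c\min\{L\log(Td),\ L\log B+\log n\}.
\end{equation}
In particular $D\ge c\DD$, and \eqref{eq:generic} gives $\Msq\ge c\min\{1,\DD/n\}$.

It remains to obtain the term $P\log n$. If $n\le(Ld)^{1000}$, then $\log n\le CL\log(Td)$. In this case \eqref{eq:J} also gives $D\ge cP\log n$, and we are done. Otherwise take $J=0$ and let $2N$ be the largest power of two not exceeding $n^{1/170}$. This pair is admissible, $\log N\ge c\log n$, and $DN\log N\le n$. So \eqref{eq:generic} gives $\Msq\ge cP\log n/n$. The larger of the two lower bounds is at least half their sum, which proves the first claim.

For the second claim, choose $N=4$ and $J$ as in \eqref{eq:J}, but with $n$ replaced by $1$. Then $D\ge c\DD$, and \eqref{eq:room} shows that $\alpha=1/2$ satisfies \eqref{eq:amp}. On the inputs $X_{i,0}$ the table realizes all of $\{0,\frac12\}^D$. Apply the second part of Lemma~\ref{lem:testing}.
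\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:wide}]
For a scalar class $\mathcal{G}$, let $\rho(\mathcal{G})=\E\sup_{g\in\mathcal{G}}|\frac1n\sum_i\tau_ig(X_i)|$. Let $x^{(l)}$ be the single row after $l$ sublayers. Let $\rho_l$ be the complexity of the class of all functions $\langle y,x^{(l)}\rangle$ with $\|y\|\le1$, together with all functions $\|x^{(l)}\|^2$. Then $\rho_0\le2/\sqrt n$.

A sublayer has the form $x\mapsto\Pi(x+g(x))$, where $g$ takes values in a subspace with an orthonormal basis $b_1,\dots,b_r$. For $\|y\|\le1$, the function $\langle y,g(x)\rangle$ is either linear with norm at most $B$, or equals $\sum_jc_j\sigma(\langle v_j,x\rangle)$ with $\|v_j\|\le1$ and $\sum_j|c_j|\le\|W_1\|_F\|W_2\|\le B^2\sqrt r$. By convexity and contraction, these functions of $x=x^{(l)}$ have complexity at most $2B^2\sqrt r\,\rho_l$.

Now $\langle y,\Pi(x+g)\rangle$ and $\|\Pi(x+g)\|^2$ are fixed Lipschitz functions of the $2r+3$ bounded scalars $\langle y,x\rangle$, $\langle y,g\rangle$, $\|x\|^2$, $\langle b_i,x\rangle$ and $\langle b_i,g\rangle$. For a fixed Lipschitz function $\Psi$ of $k$ variables, the vector contraction inequality \citep{maurer2016} gives
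\[
\rho\bigl(\Psi(\mathcal{G}_1,\dots,\mathcal{G}_k)\bigr)\le C_\Psi\Bigl(n^{-1/2}+\sum_{j=1}^k\rho(\mathcal{G}_j)\Bigr).
\]
Hence $\rho_{l+1}\le C_{B,r}(\rho_l+n^{-1/2})$, and so $\rho(\F)\le C_{B,r,L}/\sqrt n$. Both losses are Lipschitz on $[-1,1]$, so the empirical risk minimizer attains the stated bound.
\end{proof}

\section{Proofs in Section~\ref{sec:unbounded}}

\subsection{Proof of Theorem~\ref{thm:heavy}}

\begin{proof}
Let $M=M_0n^{2/\beta}$. With probability at least $1-1/n$, all sample inputs satisfy $\|X_i\|_{2,\infty}\le M$. An unnormalized sublayer multiplies $\|X\|_{2,\infty}$ by at most $1+B^2\le B^3$. On this event the inputs are therefore $R$-bounded with $R=2MB^{6L}$, and
\[
\log(BR)\le\frac{CL\log(BM_0)}{\beta}\Bigl(1+\frac{\log n}{L}\Bigr).
\]
Since $L\log(1+(\log n)/L)\le\log n$, Lemma~\ref{lem:entropy} gives
\[
\log\mathcal{N}(1/n,\F^\circ,L_2(Q_n))\le CP\Bigl(L\log\frac{TdL\log(BM_0)}{\beta}+\log n\Bigr).
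\]
Insert this into \eqref{eq:offset}. Off the event, the conditional offset complexity is at most $4$, which contributes at most $4/n$. The argument of Appendix~\ref{app:upper} completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:unbounded}}

The following is Theorem 1.1 of \citet{frijio2026}. The bound on $q$ is established in its proof, in Section 5 of that paper.

\begin{lemma}[\citealp{frijio2026}]\label{lem:frijio}
For every large integer $\nu$ there are integers $h\ge0$ and $k,q,t\ge1$, with $q\le\log\nu$ and $\log(kqt)\le C\nu/(\log\nu)^{1/4}$, and polynomials $Q_{il}\in\mathbb{Q}[\xi,\zeta]$ with at most $t$ monomials each, such that
\[
\zeta^h\sum_{a=0}^{2^\nu-1}(-1)^a\xi^a\zeta^{a^2}=\sum_{i=1}^k\prod_{l=1}^qQ_{il}(\xi,\zeta).
\]
\end{lemma}

Put $G=k2^q$ and $S=qt$. Then $\log(\nu GS)\le C\nu/(\log\nu)^{1/4}$. For large $T$ we can therefore fix
\[
\nu\asymp\log T\,(\log\log T)^{1/4}\qquad\text{with}\qquad\nu GS\le T.
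\]
For irrational $x\in(0,1)$, let $b_j(x)$ be its $j$-th binary digit, which is the parity of $\lfloor2^jx\rfloor$.

\begin{lemma}\label{lem:digits}
Let $V\subset(0,1)$ be a finite set of irrational numbers and let $1\le j\le\nu$. There is a function
\[
\Phi_j(x)=\sum_{g=1}^G\gamma_{jg}\exp\Bigl(\sum_{s=1}^Sc_{jgs}e^{\lambda_{jgs}x}\Bigr)
\]
with real coefficients such that, for $x\in V$, we have $\Phi_j(x)>0$ if $b_j(x)=1$ and $\Phi_j(x)<0$ if $b_j(x)=0$.
\end{lemma}

\begin{proof}
In Lemma~\ref{lem:frijio}, substitute $\xi=e^{M(2^{j+1}x-1)}$ and $\zeta=e^{-M}$. The exponent $(2^{j+1}x-1)a-a^2$ has a unique integer maximizer, namely $a=\lfloor2^jx\rfloor<2^\nu$. For large $M$, the left side thus has sign $(-1)^{b_j(x)}$ for all $x\in V$. Fix such an $M$. Each $Q_{il}$ is now a sum of at most $t$ terms of the form $ce^{\lambda x}$.

As $\epsilon\downarrow0$, the quantity $\epsilon^{-q}\sum_i\prod_l(e^{\epsilon Q_{il}}-1)$ converges to $\sum_i\prod_lQ_{il}$. So $\Phi_j=-\sum_i\prod_l(e^{\epsilon Q_{il}}-1)$ has the required signs for small $\epsilon$. Expanding the products gives the required form.
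\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unbounded}]
We first work without $\Pi$ and with arbitrary real weights. In addition to the coordinates of Lemma~\ref{lem:table}, each token has a bounded number of further static and dynamic coordinates. For $r\ge C$, at most $r$ coordinates are used in total.

\emph{Step 1: available operations.} Call an operation on the dynamic coordinates \emph{attainable} if it is a limit, uniformly on compact sets, of maps computed by a bounded number of blocks that leave the static coordinates unchanged. Attainable operations are continuous, and the approximations can be composed. The following operations are attainable.
\begin{enumerate}
\item \emph{Affine maps and ReLUs within a token}, including the clearing of a coordinate. These are exact, because $x=\sigma(x)-\sigma(-x)$ and a constant coordinate is present.
\item \emph{The exponential of a coordinate $x_t$.} Let a static flag $\iota_{t'}$ equal one for the first token and zero for the others. Use the logits $(x_t-M)\iota_{t'}$ and the values $(T-1)e^M\iota_{t'}$. Token $t$ receives $(T-1)e^{x_t}/(e^{x_t-M}+T-1)$, which tends to $e^{x_t}$ as $M\to\infty$.
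\item \emph{Products within a token}, since $xy=\lim_{\epsilon\to0}\epsilon^{-2}(e^{\epsilon(x+y)}-e^{\epsilon x}-e^{\epsilon y}+1)$.
\item \emph{Averages over the tokens that share a static integer label $\pi_t$.} Store $\pi_t$ and $\pi_t^2$, use the logits $M(2\pi_t\pi_{t'}-\pi_{t'}^2)$, and let $M\to\infty$.
\end{enumerate}
Each attention sublayer here uses one head, with matrices of rank at most $2\le r/H$.

\emph{Step 2: shifting by $\nu$ digits.} Fix a set $V$ and the functions $\Phi_1,\dots,\Phi_\nu$ of Lemma~\ref{lem:digits}. Assign one token to each triple $(j,g,s)$. Its static coordinates hold $\lambda_{jgs}$, $c_{jgs}$, $\gamma_{jg}$, $2^{\nu-j}$, and positive integer labels for $(j,g)$ and for $j$. The remaining tokens hold zero in all of these coordinates.

Suppose all tokens hold the same $x\in V$. Token $(j,g,s)$ computes $c_{jgs}e^{\lambda_{jgs}x}$. Average over the label $(j,g)$, multiply by $S$, exponentiate, and multiply by $\gamma_{jg}$. Then average over the label $j$ and multiply by $G$. Every token with label $j$ now holds $\Phi_j(x)$. Because $V$ is finite, a fixed ramp $\sigma(M'\Phi_j)-\sigma(M'\Phi_j-1)$ with large $M'$ turns this into $b_j(x)$. Multiply by the static coordinate $2^{\nu-j}$, average over all tokens, and multiply by $T/(GS)$. All tokens can then replace $x$ by
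\[
2^\nu x-\sum_{j=1}^\nu2^{\nu-j}b_j(x)=2^\nu x\bmod1
\]
and clear their scratch coordinates. Thus an attainable operation agrees with $x\mapsto2^\nu x\bmod1$ on $V$.

\emph{Step 3: shattering.} Let $I$ and $r'$ be as in Lemma~\ref{lem:table}. Let $L'=\lfloor L/C_1\rfloor\ge1$ for a large universal constant $C_1$, and put $D=Ir'\nu L'$, which has the stated order. Index the inputs by $(m,k,j)$ with $1\le m\le I$, $1\le k\le r'$ and $0\le j<\nu L'$, and put $a=2^{j-\nu L'}$.

For each of the $2^D$ labelings, choose irrational numbers $\mu_{m,k}\in(0,1)$ such that $b_{j+1}(\mu_{m,k})$ is the label of $(m,k,j)$. Let $V$ consist of the numbers $2^{\nu i}a\mu_{m,k}\bmod1$, over all $0\le i\le L'$, all inputs and all labelings. This is a finite set of irrational numbers. We use it to fix the static data of Step 2, which therefore do not depend on the labeling.

Steps 1 and 2 of Lemma~\ref{lem:table}, followed by a rescaling, place $a\mu_{m,k}$ in every token. After $L'$ shifts, the tokens hold $2^j\mu_{m,k}\bmod1$. This number exceeds $1/2$ exactly when the label is one, and over our finitely many cases it is bounded away from $1/2$. Replace the attainable operations by sufficiently accurate networks, and finish with a steep ramp at $1/2$. The result equals the label exactly. If $C_1$ is large enough, fewer than $L$ blocks have been used.

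\emph{Step 4: normalization.} Multiply the inputs by $\epsilon$ and every matrix $W_{h,QK}$ by $\epsilon^{-2}$. The logits do not change, and all rows are multiplied by $\epsilon$. There are finitely many networks and inputs, so for small $\epsilon$ all rows have norm at most $1/4$. One more block scales the output coordinate from $\{0,\epsilon\}$ to $\{0,\frac12\}$. No row leaves the unit ball, so inserting $\Pi$ changes nothing. Choose $B\ge2$ large enough for these finitely many networks.

The bound on $\Mabs$ is now the second part of Lemma~\ref{lem:testing}. By grouping the inputs in fours and scaling $w$, the class also contains a $(\lfloor D/4\rfloor,4,\alpha)$-table for every $0<\alpha\le1/2$. The first part of that lemma, with $\alpha^2=\min\{1/4,\lfloor D/4\rfloor/n\}$, gives the bound on $\Msq$.
\end{proof}

\end{document}
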